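# Hamming Spheres Are Not Extremal for Teaching Complexity: A Disproof of the Aharoni–Holzman Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper refutes the conjectured analog of Sauer's bound for the classical teaching dimension. A Hamming sphere of radius $r$ over $m$ instances has teaching dimension at most $r$ and size $\binom mr$. In the language of irredundant families of subcubes, Aharoni and Holzman conjectured in 1991 that no class of teaching dimension $r<m/2$ is larger.

We construct classes of teaching dimension at most $r$ and size at least $(4/3-o(1))\binom mr$ whenever $m-2r=o(\sqrt m)$. For some constant $\gamma>0$ and all large $m$, the conjecture fails by a constant factor throughout the range $0<m-2r\le\gamma\sqrt m$. By an upper bound of Meshulam, this range has the largest possible order of magnitude. For $m=2r$, our result improves the factor $9/8$ obtained by Ellis.

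Our method combines pieces of boundedly many spheres whose centers differ on blocks of very different sizes. It reduces the construction of teaching sets to a finite problem on sign vectors, which can be solved and verified by hand.

*Keywords:* teaching dimension, Sauer's bound, irredundant families of subcubes, witness codes

## 1. Introduction

A class of VC-dimension $r$ over $m$ instances has at most $\sum_{i=0}^r\binom mi$ concepts (Sauer, 1972; Shelah, 1972), and the Hamming ball of radius $r$ attains this bound. Samei et al. (2014) represented teaching sets by polynomials and showed that the same bound, again tight, holds for the recursive teaching dimension. In recursive teaching, a concept has to be distinguished only from the concepts that follow it in a suitable order.

In the classical model of teaching (Goldman and Kearns, 1995; Shinohara and Miyano, 1991), a concept has to be distinguished from *all* other concepts. The corresponding extremal question asks for the largest size $T(m,r)$ of a class over $m$ instances in which every concept has a teaching set of size at most $r$. The natural candidate is the Hamming sphere of radius $r$, which has size $\binom mr$. Aharoni and Holzman conjectured in 1991, in terms of irredundant families of subcubes, that the sphere is optimal for all $r<m/2$ (see Ellis, 2011, Conjecture 1). Cohen et al. (2008) raised the same question in coding theory, where such classes are called witness codes.

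There was considerable evidence for the conjecture. Meshulam (1992) proved it up to a factor of 2. His bound gives the conjectured value up to a factor $1+o(1)$ when $(m-2r)/\sqrt m\to\infty$, and exactly when $r\le m/10$ and $m$ is large. Ellis (2011) proved the conjecture for classes contained in a Hamming ball of radius $m-r$. He also proved it for classes in which each concept is taught by $r$ positive or by $r$ negative examples. Makriyannis and Meyer (2011) gave further constructions and established optimality numerically for certain parameters. In the boundary case $m=2r$, which the conjecture excludes, Ellis (2011) found classes of size $(9/8+o(1))\binom mr$.

This paper shows that the conjecture is false. Its main result is that
$$T(m,r)\ \ge\ \Big(\frac43-o(1)\Big)\binom mr\qquad\text{whenever } m-2r=o(\sqrt m).$$
This includes the case $m=2r+1$, to which the whole conjecture reduces (Ellis, 2011). A constant-factor violation persists up to $m-2r=\gamma\sqrt m$, and Meshulam's bound rules out such a violation on any larger scale. Thus balls are extremal for both the VC-dimension and the recursive teaching dimension, but spheres are not in general extremal for the teaching dimension.

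The closest earlier construction is that of Ellis for $m=2r$, which combines parts of several spheres according to the labels of three special instances. We also combine parts of spheres, but we select them by majority votes over large blocks of instances. The margins of these votes lie on widely separated scales, which makes the construction insensitive to the exact value of $m-2r$. Section 3 develops this method, Section 4 derives a short counterexample, and Section 5 proves the main result.

## 2. Preliminaries

Let $X$ be an instance space of size $m$. We use the labels $-1$ and $+1$, abbreviated to $-$ and $+$. A *concept* is a map $c:X\to\{-,+\}$, and a *concept class* is a set of concepts. The *sphere* of radius $r$ with center $z$ consists of all concepts that differ from $z$ on exactly $r$ instances. We write $\Phi_d(m)=\sum_{i=0}^d\binom mi$.

A concept $c$ is *consistent* with a set $S\subseteq X\times\{-,+\}$ of labeled examples if $c(x)=\ell$ for all $(x,\ell)\in S$. If exactly one concept $c$ of a class $C$ is consistent with $S$, then $S$ is a *teaching set* for $c$ in $C$. The *teaching dimension* $\mathrm{TD}(C)$ is the least $r$ such that every concept in $C$ has a teaching set of size at most $r$. For $0\le r\le m$, let
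$$T(m,r)=\max\{|C| : C\subseteq\{-,+\}^X,\ \mathrm{TD}(C)\le r\}.$$
A concept on a sphere is identified within that sphere by the instances on which it differs from the center. Hence $T(m,r)\ge\binom mr$.

An *$(m-r)$-cube* is the set of all concepts with prescribed labels on $r$ given instances. A family of cubes is *irredundant* if each of its cubes contains a concept that lies in no other cube of the family.

Choosing one such concept from each cube gives a class of teaching dimension at most $r$. Conversely, if $\mathrm{TD}(C)\le r$, then every concept in $C$ has a teaching set of size exactly $r$, and these sets define an irredundant family of $|C|$ cubes. So $T(m,r)$ is also the largest size of an irredundant family of $(m-r)$-cubes, and the conjecture reads as follows.

**Conjecture 1.** (Aharoni and Holzman, 1991; see Ellis, 2011) *If $r<m/2$, then $T(m,r)=\binom mr$.*

We use the following upper bound only to assess the sharpness of our results.

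**Proposition 1.** (Meshulam, 1992; see also Ellis, 2011, Theorem 4) *For $0\le r\le m$,*
$$T(m,r)\le\frac{2^m}{\Phi_{m-r}(m)}\binom mr .$$

Our constructions use the central limit theorem for sums of independent uniform signs, together with its local form, the de Moivre–Laplace estimate. The latter states that, as $N\to\infty$,
$$\binom{N}{(N+v)/2}=(1+o(1))\,2^N\sqrt{\frac{2}{\pi N}}\;e^{-v^2/(2N)}, \tag{1}$$
uniformly over all integers $v\equiv N \pmod 2$ with $|v|\le\sqrt N$.

## 3. Constructing concept classes from pieces of spheres

In this section we reduce lower bounds on $T(m,r)$ to a finite combinatorial problem. We first state that problem and then translate its solutions into concept classes.

**Definition 1.** A *pattern* of length $s$ is a pair $P=(y,\sigma)$, where
$$y=(y_1,\dots,y_s)\in\{-,+\}^s,\qquad \sigma=(\sigma_0,\sigma_1,\dots,\sigma_s)\in\{-,+\}^{s+1}.$$
For a position $i\in\{1,\dots,s\}$, the *slope* of $P$ at $i$ is $\sigma_0\sigma_i$. The position $i$ is *locked* in $P$ if $\sigma_i=-y_i$.

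**Definition 2.** A pattern $P=(y,\sigma)$ *excludes* a pattern $P'=(y',\sigma')$ of the same length if there is a position $i$ for which one of the following holds.

- **(E1)** $y_i\ne y'_i$, and $i$ is locked in $P$.
- **(E2)** $y_i\ne y'_i$, and $P$ and $P'$ have the same slope at each of the positions $1,\dots,i$.
- **(E3)** $i$ is the first position at which the slopes of $P$ and $P'$ differ, and $\sigma_i=y'_i$.

A family $\mathcal P$ of patterns of length $s$ is *separated* if $P$ excludes $P'$ for every ordered pair of distinct patterns $P,P'\in\mathcal P$. The *density* of $\mathcal P$ is $|\mathcal P|/2^s$.

In a pattern, $\sigma$ will specify the center of a sphere, and $y$ will select roughly a $2^{-s}$ fraction of that sphere. To make this precise, fix $r$, put $D=m-2r$, and partition $X$ into blocks $X_0,X_1,\dots,X_s$. For a concept $c$, define the *block sums*
$$u_i(c)=\sum_{x\in X_i}c(x)\qquad(0\le i\le s).$$
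Let $z_\sigma$ be the concept that has the constant value $\sigma_i$ on $X_i$, for each $i$. Then $c$ lies on the sphere of radius $r$ with center $z_\sigma$ if and only if $\sum_{i=0}^s\sigma_iu_i(c)=D$.

Next, choose real numbers $0<a_i\le b_i$ for $1\le i\le s$, and put $w_i=|D|+\sum_{j=i+1}^s b_j$ for $0\le i\le s$. We require that
$$a_i>w_i\qquad\text{for } 1\le i\le s. \tag{2}$$
The *piece* belonging to $P=(y,\sigma)$ is the class
$$C(P)=\Big\{c:\ \sum_{i=0}^s\sigma_iu_i(c)=D\ \text{ and }\ a_i\le y_iu_i(c)\le b_i\ \text{ for } 1\le i\le s\Big\}.$$
For $c\in C(P)$, let
$$S(c,P)=\{(x,c(x)) : c(x)\ne z_\sigma(x)\}.$$
This set has size $r$, and $c$ is the only concept in $C(P)$ that is consistent with it. The next lemma shows when it also rules out the concepts of another piece.

**Lemma 1.** *Assume (2). If $P$ excludes $P'$, $c\in C(P)$ and $c'\in C(P')$, then $c'$ is not consistent with $S(c,P)$.*

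*Proof.* Write $P=(y,\sigma)$, $P'=(y',\sigma')$, $u_j=u_j(c)$ and $u'_j=u_j(c')$. Suppose that $c'$ is consistent with $S(c,P)$.

If $x\in X_j$ occurs in $S(c,P)$, then $c'(x)=c(x)$. For every other $x\in X_j$, we have $\sigma_jc(x)=1\ge\sigma_jc'(x)$. Therefore
$$d_j:=\sigma_j(u_j-u'_j)\ge0\qquad\text{for } 0\le j\le s. \tag{3}$$
By the definition of a piece, $\sum_{j=0}^i\sigma_ju_j=D-\sum_{j>i}\sigma_ju_j$, and likewise for $c'$. So, for every $i$,
$$\Big|\sum_{j=0}^i\sigma_ju_j\Big|\le w_i\qquad\text{and}\qquad\Big|\sum_{j=0}^i\sigma'_ju'_j\Big|\le w_i. \tag{4}$$
Put $\kappa=\sigma_0\sigma'_0$. Then $\sigma_j=\kappa\sigma'_j$ for $j=0$ and for every position $j$ at which the slopes agree. At all other positions, $\sigma_j=-\kappa\sigma'_j$. We derive a contradiction from each of the three conditions.

If (E1) holds at $i$, then $\sigma_i=-y_i=y'_i$. Thus $\sigma_iu_i<0<\sigma_iu'_i$, contrary to (3).

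If (E2) holds at $i$, then (4) gives
$$\sum_{j=0}^id_j=\sum_{j=0}^i\sigma_ju_j-\kappa\sum_{j=0}^i\sigma'_ju'_j\le2w_i .$$
By (3), it follows that $d_i\le 2w_i$. But $u_i$ and $u'_i$ have opposite signs, so $d_i=|u_i-u'_i|\ge2a_i$, contrary to (2).

If (E3) holds at $i$, then $\sigma_iu'_i=y'_iu'_i\ge a_i$. Using (2) and (4), we obtain
$$\sum_{j=0}^i\sigma_ju'_j=\kappa\sum_{j=0}^i\sigma'_ju'_j+2\sigma_iu'_i\ \ge\ 2a_i-w_i\ >\ w_i\ \ge\ \sum_{j=0}^i\sigma_ju_j .$$
Hence $\sum_{j=0}^id_j<0$, contrary to (3). $\square$

We now show that (2) can be met while keeping every piece large.

**Lemma 2.** *For every $s\ge1$ and $\delta>0$ there is $\gamma>0$ with the following property. For all sufficiently large $m$ and all $r$ with $|m-2r|\le\gamma\sqrt m$, the blocks $X_i$ and the numbers $a_i,b_i$ can be chosen so that (2) holds and every pattern $P$ of length $s$ satisfies*
$$|C(P)|\ge(1-\delta)\,2^{-s}\binom{m}{\lfloor m/2\rfloor}.$$

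*Proof.* For $0<\eta\le1/2$, let $q(\eta)$ be the probability that a standard normal variable lies in $[\eta,1/\eta]$. Since $q(\eta)\to1/2$ as $\eta\to0$, we can fix $\eta$ such that
$$e^{-\eta^2}q(\eta)^s>(1-\delta)2^{-s}. \tag{5}$$
Put $\gamma=\eta^{3s+2}$. For $1\le i\le s$, let
$$m_i=|X_i|=\lfloor\eta^{6i}m\rfloor,\qquad a_i=\eta^{3i+1}\sqrt m,\qquad b_i=\eta^{3i-1}\sqrt m .$$
The remaining instances form $X_0$, whose size $m_0$ is at least $m/2$. Since $|D|\le\gamma\sqrt m$, for $0\le i\le s$ we have
$$w_i\le\sum_{j=i+1}^{s+1}\eta^{3j-1}\sqrt m\le\frac{\eta^{3i+2}}{1-\eta^3}\sqrt m<\eta^{3i+1}\sqrt m .$$
This proves (2), and it also shows that $w_0<\eta\sqrt m$.

Fix $P=(y,\sigma)$. For $1\le i\le s$, we have $a_i/\sqrt{m_i}\to\eta$ and $b_i/\sqrt{m_i}\to1/\eta$ as $m\to\infty$. By the central limit theorem, the number of labelings of $X_i$ with $a_i\le y_iu_i\le b_i$ is $(q(\eta)+o(1))2^{m_i}$.

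Choose such a labeling for each of $X_1,\dots,X_s$. A labeling of $X_0$ completes this choice to a concept in $C(P)$ if and only if
$$\sigma_0u_0=v,\qquad\text{where } v=D-\sum_{i=1}^s\sigma_iu_i .$$
Here $|v|\le w_0<\eta\sqrt m\le\sqrt{m_0}$. Moreover, $D\equiv m$ and $u_i\equiv m_i\pmod 2$, so $v\equiv m_0\pmod2$. By (1) and $m/2\le m_0\le m$, the number of completions is
$$\binom{m_0}{(m_0+v)/2}\ge(1-o(1))\,2^{m_0}\sqrt{\frac2{\pi m}}\;e^{-\eta^2},$$
uniformly in $v$. Consequently,
$$|C(P)|\ge(1-o(1))\,e^{-\eta^2}q(\eta)^s\,2^m\sqrt{\frac2{\pi m}}=(1-o(1))\,e^{-\eta^2}q(\eta)^s\binom m{\lfloor m/2\rfloor},$$
uniformly in $P$ and $r$. The claim follows from (5). $\square$

Together, the two lemmas give the desired reduction.

**Theorem 1.** *Let $\mathcal P$ be a separated family of density $\rho>0$, and let $\varepsilon>0$. There is $\gamma>0$ such that, for all sufficiently large $m$ and all $r$ with $|m-2r|\le\gamma\sqrt m$,*
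$$T(m,r)\ge(\rho-\varepsilon)\binom m{\lfloor m/2\rfloor}.$$

*Proof.* Apply Lemma 2 with $\delta=\varepsilon/\rho$, and let $C=\bigcup_{P\in\mathcal P}C(P)$. Consider $P\in\mathcal P$ and $c\in C(P)$. No other concept in $C(P)$ is consistent with $S(c,P)$. By Lemma 1, no concept in $C(P')$ is consistent with it, for any $P'\in\mathcal P\setminus\{P\}$. Hence $S(c,P)$ is a teaching set for $c$ in $C$, and $\mathrm{TD}(C)\le r$.

Since $c$ itself is consistent with $S(c,P)$, it also follows that $c\notin C(P')$. So the pieces are pairwise disjoint, and $|C|\ge|\mathcal P|(1-\delta)2^{-s}\binom m{\lfloor m/2\rfloor}$, as required. $\square$

## 4. A counterexample to the Aharoni–Holzman conjecture

A single sphere corresponds to the separated family in which $\sigma$ is fixed and $y$ is arbitrary. This family has density 1. By Theorem 1, any separated family of larger density refutes Conjecture 1. Table 1 shows such a family.

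| Row | $y=(y_1,y_2,y_3,y_4)$ | $\sigma=(\sigma_0,\dots,\sigma_4)$ | Slopes | Patterns |
|---|---|---|---|---|
| 1 | $(-,+,\ast,-)$ | $(t,-t,+,t,+)$ | $(-,t,+,t)$ | 4 |
| 2 | $(+,\ast,-,-)$ | $(t,-t,t,-,+)$ | $(-,+,-t,t)$ | 4 |
| 3 | $(\ast,-,+,+)$ | $(t,t,t,t,+)$ | $(+,+,+,t)$ | 4 |
| 4 | $(\ast,y_2,y_3,+)$ with $(y_2,y_3)\ne(-,+)$ | $(+,+,+,+,-)$ | $(+,+,+,-)$ | 6 |

Table 1: Eighteen patterns of length four. The parameter $t$ and each entry $\ast$ range independently over both signs.

**Proposition 2.** *The family in Table 1 is separated and has density $9/8$.*

*Proof.* The density is $18/16$. We check all ordered pairs of distinct patterns.

*Both patterns lie in Rows 1 and 2.* A pattern from Row 1 and a pattern from Row 2 exclude each other by (E2) at position 1. Two patterns from the same row with the same $t$ have identical slopes, so (E2) applies. Two patterns from the same row with opposite values of $t$ exclude each other by (E3), at position 2 for Row 1 and at position 3 for Row 2.

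*Both patterns lie in Rows 3 and 4.* Both have slope $+$ at positions 1, 2 and 3. So (E2) applies unless they have the same $(y_1,y_2,y_3)$. In that case they both lie in Row 3 and have opposite values of $t$, and (E3) applies at position 4.

*One pattern lies in Rows 1 and 2, the other in Rows 3 and 4.* The two patterns differ in $y_4$. Position 4 is locked in Rows 1, 2 and 4, so a pattern from any of these rows excludes the other pattern by (E1). It remains to show that a pattern $P$ from Row 3 excludes all patterns in Rows 1 and 2. The first difference in slopes is at position 1, where $P$ has $\sigma_1=t$.

- If $t=+$, then $P$ excludes Row 2 by (E3) at position 1, and Row 1 by (E1) at position 2.
- If $t=-$, then $P$ excludes Row 1 by (E3) at position 1, and Row 2 by (E1) at position 3. $\square$

**Corollary 1.** *Conjecture 1 is false. In particular, $T(2r+1,r)\ge(9/8-o(1))\binom{2r+1}{r}$ as $r\to\infty$.*

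*Proof.* Apply Theorem 1 to the family in Table 1. $\square$

The source of the gain can be read off the table. Six sign vectors $y$ carry two patterns, six carry one, and four carry none. Each vector with two patterns has an unused neighbor, obtained by flipping the first position at which the two patterns differ in slope. The unused vectors $(\ast,-,+,-)$ play this role twice, once for Row 3 and once for Row 1 or Row 2. In the next section, an unused vector will play it arbitrarily often.

**Remark.** The cube of all concepts consistent with $S(c,P)$ contains $-z_\sigma$, and only seven vectors $\sigma$ occur in Table 1. Hence Conjecture 1 fails even for irredundant families in which every cube contains one of seven fixed points. By contrast, it holds when every cube contains one of two fixed antipodal points (Ellis, 2011, Corollary 10).

## 5. The extent of the violation

In this section we prove the main result and compare it with Meshulam's upper bound.

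### 5.1. Separated families of density close to 4/3

We divide the eight triples of signs into three kinds:

- the two *neutral* triples $(\ast,-,+)$;
- the four *active* triples $(-,+,\ast)$ and $(+,\ast,-)$;
- the two *constant* triples $(-,-,-)$ and $(+,+,+)$.

The following construction uses $n$ triples. A sign vector receives two patterns if one of its triples is active and all others are neutral. Sign vectors with several non-neutral triples are handled by a given separated family.

**Lemma 3.** *Let $n\ge1$. If there is a separated family of density $\rho$, then there is a separated family of density*
$$\frac{4n}{4^n}+\Big(1-\frac{3n+1}{4^n}\Big)\rho .$$

*Proof.* Let $\mathcal G$ be a separated family of length $s$ and density $\rho$. We define a family $\mathcal P$ of length $n(s+3)$. Split the positions into consecutive segments
$$A_1,B_1,A_2,B_2,\dots,A_n,B_n,\qquad |A_k|=3,\quad |B_k|=s .$$
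The restriction of a sign vector $y$ to $A_k$ is called its $k$th triple. If all triples of $y$ are neutral, then $y$ receives no pattern. Otherwise, the *stage* of $y$ is the index $k$ of its first non-neutral triple. A sign vector $y$ of stage $k$ receives the following patterns, and no others.

*Type I.* Suppose that the $k$th triple is active and all other triples are neutral. Then $y$ receives two patterns, one for each $t\in\{-,+\}$. We set $\sigma_0=t$, give slope $+$ to all positions before $A_k$, and lock all positions after $A_k$. On $A_k$, we set
$$\sigma|_{A_k}=\begin{cases}(-t,\,+,\,-e)&\text{if } y|_{A_k}=(-,+,e),\\ (-t,\ t,\ -)&\text{if } y|_{A_k}=(+,e,-).\end{cases}$$
In both cases the slope at the first position of $A_k$ is $-$.

*Type II.* Suppose that $y$ has at least two non-neutral triples. Then $y$ receives one pattern for each $(g,\tau)\in\mathcal G$ with $g=y|_{B_k}$. We set $\sigma_0=\tau_0$ and $\sigma|_{B_k}=(\tau_1,\dots,\tau_s)$, give slope $+$ to all positions before $B_k$, and lock all positions after $B_k$.

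To compute the density, choose $y$ uniformly at random. It receives two patterns of Type I with probability $2n/4^n$. It has at least two non-neutral triples with probability $1-(3n+1)/4^n$. Conditioned on any such choice of the triples, $y|_{B_k}$ is uniform, so the expected number of patterns it receives is $\rho$. Thus $\mathcal P$ has the stated density.

It remains to prove that $\mathcal P$ is separated. Let $P=(y,\sigma)$ and $P'=(y',\sigma')$ be members of $\mathcal P$ with stages $k$ and $k'$, and suppose that $P$ does not exclude $P'$. We show that $P=P'$.

**Case 1: $P$ is of Type II.** Since (E1) fails, $y$ and $y'$ agree after $B_k$. In particular, $y'$ has a non-neutral triple with index greater than $k$. So if $k'\le k$, then $P'$ is of Type II.

Put $h=\min\{k,k'\}$. Whether $k'\le k$ or $k'>k$, both patterns have slope $+$ up to the end of $A_h$. Since (E2) fails, $y$ and $y'$ agree up to the end of $A_h$. One of them has a non-neutral $h$th triple, and hence both do. Therefore $k=k'=h$, and $P'$ is of Type II.

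Let $G,G'\in\mathcal G$ be the patterns from which $P$ and $P'$ were obtained. If $G\ne G'$, then one of (E1)–(E3) holds for $(G,G')$. Since $P$ and $P'$ have the same slopes before $B_k$, the same condition holds for $(P,P')$ at the corresponding position of $B_k$. This is a contradiction. So $G=G'$, which gives $y=y'$ and $P=P'$.

**Case 2: $P$ is of Type I.** Put $t=\sigma_0$. Since (E1) fails, $y$ and $y'$ agree after $A_k$. All triples of $y'$ with index greater than $k$ are therefore neutral, and so $k'\le k$.

Suppose first that $k'<k$. Then $y|_{A_{k'}}$ has the form $(\ast,-,+)$, and $\sigma|_{A_{k'}}=(t,t,t)$.

If $P'$ is of Type II, then both patterns have slope $+$ up to the end of $A_{k'}$, and their $k'$th triples differ. Thus (E2) holds, a contradiction.

If $P'$ is of Type I, then the slopes first differ at the first position of $A_{k'}$. Since (E3) fails, the $k'$th triple of $y'$ begins with $-t$. There are two possibilities.

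- If $t=+$, this triple has the form $(-,+,\ast)$. The second position of $A_{k'}$ is locked in $P$, and $y$ and $y'$ differ there.
- If $t=-$, this triple has the form $(+,\ast,-)$. The third position of $A_{k'}$ is locked in $P$, and $y$ and $y'$ differ there.

In either case (E1) holds, again a contradiction.

Hence $k'=k$. Then $y'$ has only one non-neutral triple, so $P'$ is of Type I. The two patterns have the same slopes up to and including the first position of $A_k$. Since (E2) fails, $y$ and $y'$ agree on all of these positions. Again there are two possibilities.

- Both $k$th triples have the form $(-,+,\ast)$. Their third entries agree, because that position is locked in $P$ and (E1) fails.
- Both $k$th triples have the form $(+,\ast,-)$. Their second entries agree, because both patterns have slope $+$ there and (E2) fails.

Thus $y=y'$. If $\sigma'_0=-t$, then the slopes first differ at the second position of $A_k$ in the former case, and at the third in the latter. At this position $i$ we have $\sigma_i=y_i=y'_i$, so (E3) holds. This contradiction shows that $\sigma'_0=t$, and therefore $P=P'$. $\square$

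We can now prove the main result.

**Theorem 2.** *For every $\varepsilon>0$ there is $\gamma>0$ such that, for all sufficiently large $m$ and all $r$ with $|m-2r|\le\gamma\sqrt m$,*
$$T(m,r)\ \ge\ \Big(\frac43-\varepsilon\Big)\binom m{\lfloor m/2\rfloor}.$$

*Proof.* Choose $n$ such that $\rho_n:=4n/(3n+1)>4/3-\varepsilon/3$. Lemma 3 transforms a density $\rho$ into a density $\rho'$ with
$$\rho'-\rho_n=\Big(1-\frac{3n+1}{4^n}\Big)(\rho-\rho_n).$$
The factor on the right lies in $[0,1)$. Starting from the family in Table 1, finitely many applications of Lemma 3 therefore give a separated family of density greater than $4/3-2\varepsilon/3$. Now apply Theorem 1 with $\varepsilon/3$ in place of $\varepsilon$. $\square$

### 5.2. The range of a constant-factor violation

The scale $\sqrt m$ in Theorem 2 cannot be enlarged within the range of Conjecture 1.

**Corollary 2.** *Let $r=r(m)\le m/2$ and $m\to\infty$.*

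(i) *If $m-2r=o(\sqrt m)$, then $4/3-o(1)\le T(m,r)/\binom mr\le2$.*

(ii) *There is an absolute constant $\gamma>0$ such that $T(m,r)\ge\frac54\binom mr$ whenever $m$ is sufficiently large and $m-2r\le\gamma\sqrt m$.*

(iii) *If $(m-2r)/\sqrt m\to\infty$, then $T(m,r)=(1+o(1))\binom mr$.*

*Proof.* The lower bounds in (i) and (ii) follow from Theorem 2 and $\binom m{\lfloor m/2\rfloor}\ge\binom mr$. The lower bound in (iii) is given by a sphere.

The upper bounds are consequences of Meshulam's result. By Proposition 1,
$$\frac{T(m,r)}{\binom mr}\le\frac1{1-2^{-m}\Phi_{r-1}(m)} .$$
For $r\le m/2$, the quantity $2^{-m}\Phi_{r-1}(m)$ is at most $1/2$ by symmetry. By Hoeffding's inequality, it is also at most $\exp(-(m-2r)^2/(2m))$. These two estimates give the upper bounds in (i) and (iii), respectively. $\square$

Table 2 compares these bounds with the earlier ones.

| Range | Earlier lower bound | New lower bound | Meshulam's upper bound |
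|---|---|---|---|
| $m=2r$ | $9/8-o(1)$ (Ellis, 2011) | $4/3-o(1)$ | $2$ |
| $0<m-2r=o(\sqrt m)$ | $1$, conjectured optimal | $4/3-o(1)$ | $2$ |
| $0<m-2r\le\gamma\sqrt m$ | $1$, conjectured optimal | $5/4$ | $2$ |
| $(m-2r)/\sqrt m\to\infty$ | $1$ | unchanged | $1+o(1)$ |

Table 2: Bounds on the ratio $T(m,r)/\binom mr$ for large $m$.

## 6. Conclusions

The exact Sauer-type bound that Samei et al. (2014) proved for recursive teaching does not have its expected counterpart in the classical model. For $r<m/2$, a class of teaching dimension at most $r$ can exceed the sphere of radius $r$ by a factor arbitrarily close to $4/3$. The values of $m-2r$ for which a constant-factor excess occurs extend to order $\sqrt m$ and no further.

We have not determined the asymptotic value of $T(2r+1,r)/\binom{2r+1}{r}$. Its lower and upper limits lie between $4/3$ and $2$. Theorem 1 offers a finite approach to this question, since every denser separated family improves the lower bound. Separated families of density tending to 2 would show that Meshulam's bound is asymptotically tight in this case.

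Two questions about exact values also remain. Our counterexamples use large blocks, and we do not know the smallest $m$ for which Conjecture 1 fails. Moreover, Corollary 2(iii) does not exclude violations of lower order. It would be interesting to know whether there is a constant $K$ such that $T(m,r)=\binom mr$ whenever $m-2r\ge K\sqrt m$. By Theorem 2, such a statement would be best possible up to the value of $K$.
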